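\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sign}{\mathrm{sign}}

\begin{document}
\title{Performative Stability Is Equivalent to Online Learning}
\author{Claude}
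\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deployed model changes the data on which it is later judged. Farina and Perdomo showed that any no-regret algorithm copes with this feedback and finds a performatively stable mixture of models. We prove the converse and determine the sample complexity of stability. For every class of predictors under the absolute loss, the smallest stability error achievable from $n$ samples equals the minimax average regret, up to a factor $O(\log^{5/2}n)$. The same holds for Lipschitz convex losses in every norm, and a version with an $n^{o(1)}$ factor holds for the squared loss. For a general bounded loss, stability is learnable if and only if sublinear regret is possible. We also determine how the difficulty grows with the strength of the feedback. For classifiers of VC dimension $V$ and Littlestone dimension $L$, and populations whose response is $\rho$-Lipschitz in total variation, the optimal error is $\widetilde\Theta(\sqrt{V/n}+\min\{\rho,\sqrt{\rho L/n}\})$. The rate lower bounds use tree codes to build a population whose features expose the errors of every model while revealing nothing about the correct one.
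\end{abstract}

\tableofcontents

\section{Introduction}

Learning theory has two standard accounts of where data comes from. In statistical learning it is drawn from a fixed distribution, and the VC dimension says what can be learned. In online learning an adversary chooses it, and the answer is the Littlestone dimension. The two answers can be far apart: linear classifiers are learnable in the first sense and not in the second.

Predictions about people fit neither account. Applicants adjust to a credit score, and patients act on a prognosis. \emph{Performative prediction} \cite{PZMH20} models this by letting the data distribution be a function of the deployed model. Its basic goal is \emph{stability}, which asks that the model be a best fit to the data it brings about.

Farina and Perdomo \cite{FP26a} showed that stability can be reached without any assumption on the population, by treating it as an adversary and mixing the iterates of a no-regret algorithm. This looks wasteful. The population has no memory, and it answers the same model in the same way every time. The learner may repeat experiments, and pays nothing for bad models that it tries and discards. One might therefore hope that stability costs little more than statistical learning. In later work, the same authors ask how many samples stability really requires \cite{FP26b}.

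We show that it requires as many as online learning, up to lower-order factors. This holds separately for every class of models, under the standard losses. For classification, the Littlestone dimension enters even if people respond weakly and smoothly, their labels do not respond at all, and the learner is told how their features will move.

\subsection{Contributions}

A problem consists of a data space $\cZ$, models $\Theta$, a benchmark class $\Theta_0\subseteq\Theta$ and a loss $\ell(z;\theta)$. An unknown \emph{distribution map} $\cD(\cdot)$ assigns a distribution over $\cZ$ to each model. In round $t=1,\dots,n$, the learner deploys a model $\theta_t$ and observes $z_t\sim\cD(\theta_t)$. It then outputs a mixture $\mu$ over models. The learner may be adaptive, randomized and computationally unbounded, and $\mu$ may contain models that it never deployed.

\begin{definition}\label{def:stab}
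The minimax stability error is
\[
\Stab_n=\inf_{\text{learners}}\ \sup_{\cD(\cdot)}\ \sup_{\theta'\in\Theta_0}\ \E\ \E_{z\sim\cD(\hat\theta)}\big[\ell(z;\hat\theta)-\ell(z;\theta')\big],
\]
where the outer expectation is over the run of the learner and the draw $\hat\theta\sim\mu$.
\end{definition}

This is the in-expectation criterion of \cite{FP26a}. Letting $\theta'$ depend on the realized mixture can only increase the error, so our lower bounds cover that criterion too.

Let $\Reg_n$ be the minimax regret over $n$ rounds of adversarial data. The theorem of \cite{FP26a} says that $\Stab_n\le\Reg_n/n$. Our main result reverses this inequality.

\begin{theorem*}[Informal]
For every class of predictors under the absolute loss, and for Lipschitz convex losses in every norm, $\Stab_n=\widetilde\Theta(\Reg_n/n)$.
\end{theorem*}

Here $\widetilde\Theta$ hides only universal constants and powers of $\log n$. The absolute loss includes classification error. We prove a similar statement for the squared loss, where faster rates are possible. For a general bounded loss, we prove that the two problems are learnable in exactly the same cases, with polynomially related sample sizes. Table~\ref{tab} lists these results.

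Our second result describes the passage from statistical to online learning as the feedback gets stronger.

\begin{theorem*}[Informal]
Consider classifiers of VC dimension $V$ and Littlestone dimension $L$. Suppose that changing all predictions by at most $\delta$ changes at most a $\rho\delta$ fraction of the data, where $\rho\le1$. Then the optimal stability error is
\[
\widetilde\Theta\Big(\sqrt{V/n}+\min\big\{\rho,\sqrt{\rho L/n}\big\}\Big).
\]
\end{theorem*}

A learner content with error of order $\rho$ can thus ignore performativity. Below that level the effective dimension is $V+\rho L$. When $\rho\ll1$ and $V\ll L$, the learner that attains this rate improves on every guarantee obtainable from worst-case regret.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Setting & Previously known & This work\\
\midrule
Absolute or Lipschitz convex loss & $\Stab_n\le\Reg_n/n$ & $\Stab_n=\widetilde\Theta(\Reg_n/n)$\\
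Classification, sensitivity $\rho$ & $\Omega(\sqrt{V/n})$, $O(\sqrt{L/n})$ & $\widetilde\Theta(\sqrt{V/n}+\min\{\rho,\sqrt{\rho L/n}\})$\\
Squared loss & $\Stab_n\le\Reg_n/n$ & $\Reg_n/n\le n^{o(1)}(\Stab_n+1/n)$\\
General bounded loss & no regret $\Rightarrow$ stability & no regret $\Leftrightarrow$ stability\\
\bottomrule
\end{tabular}
\caption{Each row holds for every class of models. The earlier upper bounds follow from \cite{FP26a}, and the earlier lower bound is that of supervised learning.}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Performative prediction.}
The first guarantees for stability assumed strongly convex losses and weak feedback \cite{PZMH20,MPZH20,DX23}. With stronger feedback, finding a single stable model is PPAD-hard \cite{ACPSY26}. Perdomo \cite{Per25} used randomization to handle arbitrary responses of the outcomes, and \cite{FP26a} handled arbitrary responses of the whole distribution.

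Earlier lower bounds concern particular families of problems. For convex losses in $\R^d$, \cite{FP26b} show that $\Omega(d\log(1/\eps))$ deployments can be necessary when $\eps\le1/d$. Mahrous and Di Pietro \cite{MD26} give a two-point lower bound for conformal prediction at a performative equilibrium. On the positive side, Kirev, Baltadzhiev and Konstantinov \cite{KBK25} show that finite VC dimension suffices to minimize performative risk under certain known, structured shifts. We know of no earlier characterization of stability for general classes.

\paragraph{No-regret learning.}
Minimax regret is governed by the Littlestone dimension for classification \cite{Lit88,BPS09,ABDMNY21} and by sequential complexities for real-valued prediction \cite{RST15a,RST15b,RS14}. Raman, Subedi and Tewari \cite{RaST23} characterize online learnability for bounded losses. We use upper bounds from this literature. Its lower bounds charge the learner for every round and use data that changes over time, so they do not apply to a fixed distribution map.

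\paragraph{Query learning and coding.}
Without noise, a deployment resembles an equivalence query, whose relation to online learning is classical \cite{Lit88}; see \cite{BLMMN26} for a recent treatment. Our difficulty is to obtain the full cost of noise at the same time. For thresholds, this is the problem of noisy binary search \cite{KK07}. For general classes we borrow the distance property of Schulman's tree codes \cite{Sch96}, in a relaxed form that random codes satisfy, in the spirit of \cite{GMS11}.

\section{Preliminaries and Technical Background}

The letters $c,C$ denote positive universal constants that may change between lines, and $n\ge2$. Formally, $\Reg_n$ is the infimum over deterministic online algorithms of
\[
\sup_{z_1,\dots,z_n}\Big[\sum_{t=1}^n\ell(z_t;\theta_t)-\inf_{\theta\in\Theta_0}\sum_{t=1}^n\ell(z_t;\theta)\Big],
\]
where $\theta_t\in\Theta$ is a function of $z_1,\dots,z_{t-1}$. Suppose that an online algorithm is run on $z_t\sim\cD(\theta_t)$. By the tower rule, its expected average regret against a fixed $\theta'$ equals the expected stability error, against $\theta'$, of the uniform mixture of its iterates. This is the argument of \cite{FP26a}, and it gives
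\begin{equation}\label{eq:FP}
\Stab_n\le\Reg_n/n.
\end{equation}

In most of the paper $z=(x,y)$, and the benchmark is a nonempty class $\cF\subseteq[-1,1]^{\cX}$. We use two losses.
\begin{itemize}
\item \emph{Absolute loss.} Here $y\in\{\pm1\}$, any $f:\cX\to[-1,1]$ may be deployed, and $\ell(z;f)=|f(x)-y|/2=(1-yf(x))/2$. This is the error probability of a random label with mean $f(x)$.
\item \emph{Squared loss.} Here $y\in[-4,4]$, any $f:\cX\to[-4,4]$ may be deployed, and $\ell(z;f)=(f(x)-y)^2$.
\end{itemize}
Allowing predictors outside $\cF$ only strengthens the lower bounds on $\Stab_n$.

A \emph{tree} of depth $k$ assigns a value $x_u$ to each sign string $u$ of length less than $k$. For $b\in\{\pm1\}^k$ we write $x_t(b)=x_{b_1\cdots b_{t-1}}$.

\begin{definition}
The class $\cF$ $\alpha$-shatters an $\cX$-valued tree $x$ of depth $k$ if there is a real-valued tree $a$ such that, for every $b\in\{\pm1\}^k$, some $h^b\in\cF$ satisfies
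\[
b_t\big(h^b(x_t(b))-a_t(b)\big)\ge\alpha/2\qquad\text{for all }t\le k.
\]
The sequential fat-shattering dimension $\fat(\alpha)$ is the supremum of such $k$. For a class of $\{\pm1\}$-valued functions, $\fat(2)$ is the Littlestone dimension.
\end{definition}

The sequential Rademacher complexity is $\Rad_n(\cF)=\sup_x\E_b\sup_{h\in\cF}\sum_{t\le n}b_th(x_t(b))$, where $x$ ranges over trees of depth $n$ and $b$ is uniform. We use the following known bounds.

\begin{theorem}[\cite{RST15a,RST15b,RS14}]\label{thm:known}
Let $H(\alpha)=\fat(\alpha)\log(2en/\alpha)$ and $0<\delta<\gamma\le1$.
\begin{enumerate}
\item[(a)] For every $\cX$-valued tree $x$ of depth at most $n$ there is a set $\cV$ of at most $e^{H(\gamma)}$ real-valued trees with the following property. For every $h\in\cF$ and every $b$, some $v\in\cV$ has $|h(x_t(b))-v_t(b)|\le\gamma$ for all $t$.
\item[(b)] For the absolute loss, $\Reg_n\le\Rad_n(\cF)\le C\big(\delta n+\sqrt n\int_\delta^1\sqrt{H(\alpha)}\,d\alpha\big)$.
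\item[(c)] For the squared loss, $\Reg_n\le C\big(H(\gamma)+\delta n+\sqrt n\int_\delta^\gamma\sqrt{H(\alpha)}\,d\alpha\big)$.
\end{enumerate}
\end{theorem}

To reverse \eqref{eq:FP}, we must turn a shattered tree into a hard distribution map. The next example shows why the obvious attempt fails.

\begin{example}
Let the target be a threshold on $\{1,\dots,N\}$. To imitate the online adversary, the population could follow the binary search for the target and present the first point that the deployed classifier gets wrong. However noisy the labels are, $O(\log N)$ samples then identify the target, because the feature itself tells the learner where it erred. Suppose instead that the population gathers at the decision boundary of the deployed classifier. Now the features carry no information, and the learner must carry out a noisy binary search.
\end{example}

A general class has no decision boundary. The main step of our proof is to construct a substitute.

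\section{Optimality of Online Algorithms for Stability}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
For the absolute loss, every $\cF\subseteq[-1,1]^{\cX}$ and every $n\ge2$,
\[
\Stab_n\ \le\ \frac{\Reg_n}{n}\ \le\ \frac{\Rad_n(\cF)}{n}\ \le\ C\log^{5/2}(n)\cdot\Stab_n .
\]
\end{theorem}

The proof uses two lemmas. The first finds exponentially many targets in $\cF$ and gives each predictor $f$ a feature distribution $Q_f$ under which $f$ is far from all the targets but at most one. Crucially, $Q_f$ does not depend on which target is the true one.

\begin{lemma}[Induced packing]\label{lem:pack}
Let $K\ge2$ be an integer with $\fat(\alpha)\ge7K$, and let $m=\lceil\log_2(2K)\rceil$. There are functions $(h_\tau)_{\tau\in\cT}$ in $\cF$, with $|\cT|\ge2^{K-1}$, for which the following holds. To each $f:\cX\to\R$ one can assign a finitely supported distribution $Q_f$ on $\cX$ and numbers $\pi_f(\tau)\ge0$ with $\sum_{\tau\in\cT}\pi_f(\tau)\le1$, so that for all $f,f'$ and $\tau\in\cT$,
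\begin{align}
\E_{x\sim Q_f}|f(x)-h_\tau(x)|&\ge\frac{\alpha}{168\,m}\,\big(1-\pi_f(\tau)\big),\label{eq:far}\\
\TV(Q_f,Q_{f'})&\le\frac{16\,m}{\alpha}\,\|f-f'\|_\infty.\label{eq:lip}
\end{align}
\end{lemma}

\begin{proof}
Fix an $\alpha$-shattered tree $x$ of depth $7K$, with its tree $a$ and functions $h^b$. An \emph{edge} is a pair $e=(u,\sigma)$ of a node and a sign. Its \emph{point} is $x_u$, and the \emph{margin} of $f$ on it is $e(f)=\sigma(f(x_u)-a_u)$. Thus $|e(f)-e(h)|=|f(x_u)-h(x_u)|$.

\medskip\noindent\emph{Step 1: a random subtree.}
A \emph{word} is a sign string of length at most $K$. Give each nonempty word $w$ a codeword in $\{\pm1\}^7$. Its first sign is the last letter of $w$, and its other six signs are uniform, independently of everything else. Concatenating the codewords of the nonempty prefixes of $w$ gives a path of length $7|w|$ in the shattered tree. Call the last seven edges of this path the \emph{block} of $w$, and let $M_w(f)$ be the smallest margin of $f$ on the block. For a word $\tau$ of length $K$, let $h_\tau=h^b$, where $b$ is the path of $\tau$. Then
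\begin{equation}\label{eq:margins}
M_w(h_\tau)\ge\alpha/2\ \text{ if $w$ is a prefix of $\tau$},\qquad M_w(f)+M_{w'}(f)\le0\ \text{ if $w,w'$ are siblings}.
\end{equation}
The second inequality holds because the two blocks begin at the same node with opposite signs.

Say that $w$ \emph{excludes} $\tau$ if $M_w(h_\tau)\le0$. The \emph{detour} of a word $v$ from $\tau$ is the set of prefixes of $v$ that are not prefixes of $\tau$. The shortest word of a nonempty detour is the sibling of a prefix of $\tau$, so it excludes $\tau$ by \eqref{eq:margins}. Call $\tau$ \emph{good} if every detour from $\tau$ of size $k\ge m$ contains at least $k/2$ words that exclude $\tau$.

Fix $\tau$ and a detour of size $k$. Condition on the codewords of all prefixes of $\tau$, which determine $h_\tau$, and reveal the codewords of the detour in order. Each random sign chooses between two edges on which $h_\tau$ has opposite margins. So each word of the detour fails to exclude $\tau$ with conditional probability at most $2^{-6}$. The probability that more than $k/2$ of them fail is at most $2^k2^{-3k}=4^{-k}$. There are at most $K2^{k-1}$ detours of size $k$, and hence
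\[
\Pr[\tau\text{ is not good}]\le\sum_{k\ge m}K2^{k-1}4^{-k}=K2^{-m}\le1/2.
\]
Fix codewords for which the set $\cT$ of good $\tau$ has size at least $2^{K-1}$.

\medskip\noindent\emph{Step 2: locating a predictor in the subtree.}
For a word $v$, let $g_v(f)$ be the positive part of the minimum of the numbers
\[
M_w(f)-\alpha/8\quad(w\text{ a nonempty prefix of }v),\qquad 3\alpha/8-M_w(f)\quad(w\text{ a child of }v).
\]
Informally, $g_v(f)>0$ means that $f$ follows the subtree down to $v$ and does not clearly follow it further. These scores have three properties.
\begin{itemize}
\item Each $g_v$ is $1$-Lipschitz in $\|\cdot\|_\infty$.
\item Some $v$ has $g_v(f)\ge\alpha/8$. To find it, start at the empty word and move to a child $w$ with $M_w(f)\ge\alpha/4$ for as long as there is one.
\item At most $K+1$ words have $g_v(f)>0$. Indeed, by \eqref{eq:margins} two siblings cannot both have $M_w(f)>0$, so there is at most one such word of each length.
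\end{itemize}
Define a distribution over words by $\pi_f(v)=g_v(f)^m/\sum_wg_w(f)^m$. (Such power weights are a standard Lipschitz substitute for a maximum; see \cite{EMMZ20}.)

\medskip\noindent\emph{Step 3: the feature distribution.}
Fix a word $v$. Give each child of $v$ weight $1$. Give the $i$-th longest nonempty prefix of $v$, counting $v$ itself as the first, weight $1$ if $i\le m$ and weight $2/i$ otherwise. The total weight is at most $2+m+2\log K\le3m$. Let $Q^v$ pick one of these words in proportion to its weight, pick a uniform edge of its block, and return the point of that edge. Set $Q_f=\sum_v\pi_f(v)Q^v$.

Suppose that $g_v(f)>0$, $\tau\in\cT$ and $v\ne\tau$. We claim that words of total weight at least $1$ each have a point in their block where $|f-h_\tau|\ge\alpha/8$.

If $v$ is a prefix of $\tau$, take the child $w$ of $v$ that is also a prefix of $\tau$. It has weight $1$, and some edge of its block has $e(f)<3\alpha/8$ and $e(h_\tau)\ge\alpha/2$.

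Otherwise the detour of $v$ consists of its $k\ge1$ longest prefixes. Each of them that excludes $\tau$ has an edge with $e(h_\tau)\le0$ and $e(f)>\alpha/8$. If $k<m$, the shortest one excludes $\tau$ and has weight $1$. If $k\ge m$, at least $k/2$ of them exclude $\tau$, and each has weight at least $2/k$. This proves the claim.

It follows that $\E_{Q^v}|f-h_\tau|\ge\frac1{3m}\cdot\frac17\cdot\frac\alpha8$. Averaging over $v\sim\pi_f$ gives \eqref{eq:far}.

\medskip\noindent\emph{Step 4: smoothness.}
Move from $f$ to $f'$ along a segment in unit time, and let $\delta=\|f-f'\|_\infty$. The scores and the probabilities $\pi(v)$ are Lipschitz in time, and $|\dot g_v|\le\delta$ almost everywhere. By H\"older's inequality and the properties in Step 2,
\[
\sum_v|\dot\pi(v)|\le2m\delta\,\frac{\sum_vg_v^{m-1}}{\sum_vg_v^m}\le2m\delta\,\frac{(K+1)^{1/m}}{(\sum_vg_v^m)^{1/m}}\le2m\delta\cdot\frac{2}{\alpha/8}.
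\]
Integrating gives $\TV(Q_f,Q_{f'})\le\TV(\pi_f,\pi_{f'})\le16m\delta/\alpha$.
\end{proof}

Since the features do not depend on $\tau$, the learner can find $\tau$ only through the labels. The second lemma bounds how fast it can do so. We state it in the generality needed for later sections.

\begin{lemma}\label{lem:test}
In the setting of Lemma~\ref{lem:pack}, let $\emptyset\ne\cT'\subseteq\cT$, $q,\beta\in(0,1]$ and $B>0$. For $\tau\in\cT'$, define $\cD_\tau(f)$ as follows. With probability $1-q$ the sample is \emph{passive}, and is drawn from a distribution that depends on neither $\tau$ nor $f$. With probability $q$ it is \emph{active}, and equals $(x,Bb)$, where $x\sim Q_f$ and $b$ is a sign with mean $\kappa_\tau(f,x)$. Assume one of the following:
\begin{enumerate}
\item[(i)] $|\kappa_\tau(f,x)|\le\beta$ always, and $H_0=0$;
\item[(ii)] $|\kappa_\tau(f,x)-h_\tau(x)/4|\le\beta/4$ always, and $H_0=H(\beta)$.
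\end{enumerate}
Let $\hat f$ be drawn from the output of any learner with $n$ samples, and let $\E_\tau$ denote expectation under $\cD_\tau(\cdot)$. Then
\begin{equation}\label{eq:test}
\frac1{|\cT'|}\sum_{\tau\in\cT'}\E_\tau\,\pi_{\hat f}(\tau)\le\frac{\exp(H_0+2qn\beta^2)}{\sqrt{|\cT'|}}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on the learner's randomness, on which rounds are active, on the passive samples, and on the uniform variables used to sample from the distributions $Q_f$. Their joint law does not depend on $\tau$. Let $N$ be the number of active rounds and let $b\in\{\pm1\}^N$ be their signs. The predictor $f_t$ and the feature $x_t$ of the $t$-th active round are now functions of $b_1,\dots,b_{t-1}$, and $\hat f$ is a function of $b$. None of these functions depends on $\tau$. In particular, the features form a tree.

For a real-valued tree $v$, let $G_{\tau,v}$ be the set of $b$ along which $|\kappa_\tau(f_t,x_t)-v_t|\le\beta$ for all $t$. There is a set $\cV$ of at most $e^{H_0}$ trees, with values in $[-\frac14,\frac14]$, such that for each $\tau$ the sets $G_{\tau,v}$, $v\in\cV$, cover $\{\pm1\}^N$. In case (i), take the zero tree. In case (ii), take the trees of Theorem~\ref{thm:known}(a) at scale $\beta$, clip them to $[-1,1]$ and divide by $4$.

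Let $P_\tau$ be the law of $b$ under $\cD_\tau(\cdot)$, and let $P_v$ be the law under which $b_t$ has conditional mean $v_t(b)$. Under a sign of mean $v_t$, the likelihood ratio of a sign of mean $\kappa$ has second moment $1+(\kappa-v_t)^2/(1-v_t^2)$. This is at most $e^{2\beta^2}$ when $|\kappa-v_t|\le\beta$, a condition that is determined before $b_t$ is drawn. Taking conditional expectations backwards from $t=N$ gives
\[
\E_{P_v}\big[(dP_\tau/dP_v)^2\,\mathbf 1_{G_{\tau,v}}\big]\le e^{2N\beta^2}.
\]
By Cauchy--Schwarz and $\pi_{\hat f}(\tau)\le1$,
\[
\E_{P_\tau}\pi_{\hat f}(\tau)\le\sum_{v\in\cV}\E_{P_\tau}\big[\pi_{\hat f}(\tau)\mathbf 1_{G_{\tau,v}}\big]\le e^{N\beta^2}\sum_{v\in\cV}\sqrt{\E_{P_v}\pi_{\hat f}(\tau)}.
\]
Since $\sum_\tau\pi_{\hat f}(\tau)\le1$, the average over $\tau\in\cT'$ is at most $e^{H_0+N\beta^2}/\sqrt{|\cT'|}$ by concavity. Finally, $N$ is binomial, so $\E e^{N\beta^2}=(1+q(e^{\beta^2}-1))^n\le e^{2qn\beta^2}$.
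\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first two inequalities are \eqref{eq:FP} and Theorem~\ref{thm:known}(b). For the third, we bound $\Stab_n$ from below at each scale $\alpha$ and then combine the scales.

Suppose that $\fat(\alpha)\ge112$. Apply Lemma~\ref{lem:pack} with $K=\min\{\lfloor\fat(\alpha)/7\rfloor,8n\}\ge16$, and let $\beta=\sqrt{K/(8n)}\le1$. Define $\cD_\tau(f)$ by
\begin{equation}\label{eq:map}
x\sim Q_f,\qquad\E[y\mid x]=\beta\,\sign(h_\tau(x)-f(x)).
\end{equation}
On $\cD_\tau(f)$, the expected loss of $f$ exceeds that of $h_\tau$ by exactly $\frac\beta2\E_{Q_f}|f-h_\tau|$. Lemma~\ref{lem:test}(i) applies with $q=1$, and the right side of \eqref{eq:test} is at most $e^{K/4}2^{-(K-1)/2}\le1/2$. By \eqref{eq:far}, every learner therefore has error at least $\alpha\beta/(672m)$ for some $\tau$. Hence
\begin{equation}\label{eq:scale}
\Stab_n\ge\frac{c\,\alpha}{\log k}\sqrt{\frac kn},\qquad\text{where }k=\min\{\fat(\alpha),n\}.
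\end{equation}

Scales with $\fat(\alpha)<112$ need only a two-point bound. Let $\Delta=\sup_{h,h'\in\cF}\|h-h'\|_\infty$, and choose $x,h,h'$ with $|h(x)-h'(x)|\ge\Delta/2$. Use the labels of \eqref{eq:map} at the single point $x$, with target $h$ or $h'$ and with $\beta=1/\sqrt{6n}$. Each sample contributes at most $3\beta^2$ to the KL divergence between the two runs, so their total variation distance is at most $1/2$. Since $|\hat f(x)-h(x)|+|\hat f(x)-h'(x)|\ge\Delta/2$, the two errors sum to at least $\beta\Delta/8$. Thus
\begin{equation}\label{eq:two}
\Stab_n\ge c\Delta/\sqrt n.
\end{equation}

Set $s=C_1\log(n)\,\Stab_n$. For a large enough constant $C_1$, \eqref{eq:two} gives $s\ge11\Delta/\sqrt n$, and \eqref{eq:scale} gives $s\ge\alpha\sqrt{\min\{\fat(\alpha),n\}/n}$ whenever $\fat(\alpha)\ge112$. Together they imply
\[
\fat(\alpha)\le ns^2/\alpha^2\qquad\text{for all }\alpha\in(s,\Delta].
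\]
Subtracting a fixed $h_0\in\cF$ from all functions changes neither $\Rad_n$ nor $\fat$. In particular $\Rad_n(\cF)\le n\Delta$, which finishes the proof if $s\ge\Delta$. Otherwise, apply Theorem~\ref{thm:known}(b) to $(\cF-h_0)/\Delta$ with $\delta=s/\Delta$, and rescale. Since $\Delta/s\le\sqrt n$,
\[
\Rad_n(\cF)\le C\Big(sn+\sqrt n\int_s^\Delta\sqrt{\frac{ns^2}{\alpha^2}\log\frac{2en\Delta}{\alpha}}\,d\alpha\Big)\le Csn\log^{3/2}n.\qedhere
\]
\end{proof}

\paragraph{Comparison to prior work.}
Farina and Perdomo also obtain the rate $\Reg_n/n$ when the population reacts to the whole history of deployments \cite{FP26a}. The maps in \eqref{eq:map} have no memory. For this loss, memory therefore changes the minimax error by at most a polylogarithmic factor.

\subsection{Implications}

\subsubsection{The Sample Complexity of Classification}

The Littlestone dimension plays the role for stability that the VC dimension plays in supervised learning.

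\begin{corollary}
For every $\cH\subseteq\{\pm1\}^{\cX}$ with Littlestone dimension $1\le L\le n$,
\[
\frac{c}{\log(2L)}\sqrt{\frac Ln}\le\Stab_n\le C\sqrt{\frac Ln}.
\]
\end{corollary}

\begin{proof}
The lower bound is \eqref{eq:scale} with $\alpha=2$ if $L\ge112$, and \eqref{eq:two} otherwise. The upper bound follows from \eqref{eq:FP} and the bound $\Reg_n\le C\sqrt{Ln}$ of \cite{ABDMNY21}.
\end{proof}

\subsubsection{Convex Losses in Every Geometry}

Let $\Theta=\Theta_0\subset\R^d$ be compact and convex. Let $G\subset\R^d$ be compact and symmetric, for instance the unit ball of a dual norm. Let the data range over all convex losses that have a subgradient in $G$ at every point of $\Theta$, normalized to vanish at a fixed $\theta_0\in\Theta$.

\begin{corollary}
For every $d$, $\Theta$ and $G$, we have $\Stab_n\le\Reg_n/n\le C\log^{5/2}(n)\,\Stab_n$.
\end{corollary}

\begin{proof}
Rescale $G$ so that $|\langle x,\theta\rangle|\le1$ on $G\times\Theta$, and let $\cF=\{x\mapsto\langle x,\theta\rangle:\theta\in\Theta\}$ on $\cX=G$. An example $(x,y)$ defines the admissible loss $\theta\mapsto-y\langle x,\theta-\theta_0\rangle$, which is twice the absolute loss up to an additive constant. So $\Stab_n$ is at least twice the stability error of $\cF$. On the other hand, linearizing the losses and applying the minimax bound of \cite{RST15b} gives $\Reg_n\le2\Rad_n(\cF)$. Now apply Theorem~\ref{thm:main} and \eqref{eq:FP}.
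\end{proof}

For linear losses, a stable mixture is a solution of an expected variational inequality \cite{ZAT25,FP26b}. The proof thus also determines, in every geometry, how accurately such inequalities can be solved from $n$ unbiased, $G$-valued evaluations of the operator.

\section{Applications to Weakly Performative Populations}

One might suspect that our lower bounds need a population that reacts violently to small changes. We now show that they do not, and find the dependence on the strength of the reaction. We consider the absolute loss and a class $\cH\subseteq\{\pm1\}^{\cX}$.

\begin{definition}
A map is $\rho$-sensitive if $\TV(\cD(f),\cD(f'))\le\rho\|f-f'\|_\infty$ for all $f,f'$. Let $\Stab_n(\rho)$ be the error in Definition~\ref{def:stab} when only $\rho$-sensitive maps are allowed.
\end{definition}

This is the sensitivity condition of \cite{PZMH20}, with the discrete metric on data and the supremum norm on predictors.

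\begin{theorem}\label{thm:weak}
Let $\cH$ have VC dimension $1\le V\le n$ and Littlestone dimension $L\le\infty$. For $\rho\in(0,1]$, let $\varphi=\sqrt{V/n}+\min\{\rho,\sqrt{\rho L/n}\}$. Then
\[
\frac{c\,\varphi}{\log^2n}\le\Stab_n(\rho)\le C\varphi\sqrt{\log n}.
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Constant maps give the supervised lower bound $c\sqrt{V/n}$ \cite[Chapter 14]{DGL96}. This suffices if $L<112$. Otherwise, apply Lemma~\ref{lem:pack} with $\alpha=2$ and $K=\min\{\lfloor L/7\rfloor,8n\}\ge16$. Set
\[
q=\frac{\rho}{8m},\qquad\beta=\min\Big\{1,\sqrt{\frac{K}{8qn}}\Big\}.
\]
Fix a point $x_0$, and let $\cT'$ contain at least half of $\cT$, with $h_\tau(x_0)$ the same for all $\tau\in\cT'$. Define $\cD_\tau(f)$ by
\begin{equation}\label{eq:covshift}
x\sim(1-q)\delta_{x_0}+qQ_f,\qquad\E[y\mid x]=\beta h_\tau(x).
\end{equation}
This map is $\rho$-sensitive by \eqref{eq:lip}. Since $h_\tau(x)\in\{\pm1\}$ and $|f(x)|\le1$, the expected loss of $f$ at any $x$ exceeds that of $h_\tau$ by $\frac\beta2|f(x)-h_\tau(x)|$. Lemma~\ref{lem:test}(i) applies, and the right side of \eqref{eq:test} is at most $e^{K/4}2^{-(K-2)/2}\le1/2$. By \eqref{eq:far},
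\[
\Stab_n(\rho)\ge\frac{q\beta}{336\,m}=\frac{\min\{q,\sqrt{qK/(8n)}\}}{336\,m}\ge\frac{c\min\{\rho,\sqrt{\rho L/n}\}}{\log^2n}.
\]

\medskip\noindent\emph{Upper bound.} We use up to $2n$ samples, which affects only the constant. We may assume $V\log n\le n$, since the error is at most $1$. First deploy the zero predictor $n$ times, obtaining samples from $P=\cD(0)$. Every $f$ has $\TV(\cD(f),P)\le\rho$.

If $L\log(n+1)>\rho n/4$, output an empirical risk minimizer. Its expected excess risk on $P$ is at most $C\sqrt{V\log(n)/n}$. Passing to the distribution that it induces adds at most $2\rho$, which in this case is at most $C\varphi\sqrt{\log n}$.

Otherwise $\eta=\sqrt{L\log(n+1)/(\rho n)}\le1/2$, and we run an online algorithm for $n$ more rounds. Let $\bar\cH\subseteq\cH$ contain one representative for each labeling of the observed features by $\cH$. We use two standard facts.
\begin{itemize}
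\item We have $|\bar\cH|\le(n+1)^V$, and the representative $\bar h$ of a fixed $h\in\cH$ satisfies $\E\,P(\bar h\ne h)\le CV\log(n)/n$ \cite[Chapters 12 and 13]{DGL96}.
\item There are $N\le(n+1)^L$ deterministic online experts such that, for every $h\in\cH$ and every $x_1,\dots,x_n$, one of them predicts $h(x_t)$ in every round \cite{BPS09}.
\end{itemize}

For each $\bar h\in\bar\cH$ we build a forecaster whose regret to an expert is small if that expert rarely departs from $\bar h$. It combines the multiplicative update of \cite{CMS07} with a clipping device like that of \cite{CO18}. Let $a_{j,t}\in\{0,1\}$ indicate that expert $j$ disagrees with $\bar h$ on $x_t$. Start from $w_{j,1}=1/N$, set
\[
\tilde p_t=\sum_jw_{j,t}a_{j,t},\qquad p_t=\min\{1,\tilde p_t\},
\]
and predict $(1-2p_t)\bar h(x_t)$. With $r_t=-y_t\bar h(x_t)$, the forecaster loses $\ell(z_t;\bar h)-p_tr_t$, while expert $j$ loses $\ell(z_t;\bar h)-a_{j,t}r_t$. Let $\tilde r_t=0$ if $\tilde p_t>1$ and $r_t=1$, and let $\tilde r_t=r_t$ otherwise. Update $w_{j,t+1}=w_{j,t}(1+\eta a_{j,t}\tilde r_t)$.

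Checking the cases shows that $(a_{j,t}-p_t)r_t\le(a_{j,t}-\tilde p_t)\tilde r_t$. The final weights are positive and sum to $1+\eta\sum_t\tilde p_t\tilde r_t$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we get
\[
-\log N+\eta\sum_ta_{j,t}\tilde r_t-\eta^2\sum_ta_{j,t}\le\log w_{j,n+1}\le w_{j,n+1}-1\le\eta\sum_t\tilde p_t\tilde r_t.
\]
So the regret of the forecaster to expert $j$ is at most $\log(N)/\eta+\eta\sum_ta_{j,t}$.

Average these $|\bar\cH|$ forecasters by exponential weights, which adds at most $\sqrt{n\log|\bar\cH|}$ to the regret \cite{CL06}. In each round, deploy the function that maps $x$ to the prediction that this algorithm would make on $x$. Output the uniform mixture of these $n$ functions.

Fix $h\in\cH$, and consider its representative $\bar h$ and the expert $j$ that follows $h$. Then $\sum_ta_{j,t}$ counts the rounds with $\bar h(x_t)\ne h(x_t)$. Given the past, each round is counted with probability at most $P(\bar h\ne h)+\rho$. The expected regret to $h$ is therefore at most
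\[
\sqrt{nV\log(n+1)}+\frac{L\log(n+1)}{\eta}+\eta(\rho n+CV\log n)\le Cn\varphi\sqrt{\log n}.
\]
Dividing by $n$ bounds the stability error, as in \eqref{eq:FP}.
\end{proof}

For example, linear classifiers on $\{0,1\}^d$ have $V=d+1$ and $L=\Theta(d^2)$ \cite{MT94}. For small $\eps$, stabilizing them takes $\widetilde\Theta((d+\rho d^2)/\eps^2)$ samples. On $\R^d$ they have $L=\infty$. The error is then at least $c\rho/\log^2n$, so no polynomial rate is possible for any $\rho>0$.

\paragraph{Comparison to prior work.}
The classical guarantees for small sensitivity \cite{PZMH20,MPZH20} need a strongly convex loss, so they do not conflict with Theorem~\ref{thm:weak}.

The theorem also bears on \emph{performative optimality}, the goal of minimizing $\E_{z\sim\cD(f)}\ell(z;f)$. Farina and Perdomo \cite{FP26a} ask for settings in which this coincides with stability. A simple one is where labels are given by some $h\in\cH$ and flipped with a fixed probability below $1/2$. Then $h$ is optimal at every $x$ and has the same expected loss at every $x$, so the stability error of a mixture equals its excess performative risk. The maps \eqref{eq:covshift} are of this kind, as are the usual supervised hard instances. Theorem~\ref{thm:weak} therefore gives the minimax rate for optimality in this setting as well. Its lower bound holds even if the learner knows exactly how the features respond.

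\section{Applications to Performative Regression}

The squared loss allows rates faster than $1/\sqrt n$, and it brings a new obstacle. For $h_\tau$ to beat the deployed model, the labels must track $h_\tau$. They then leak information wherever the targets are far apart. We bound this leak by the complexity of $\cF$ at a coarser scale, which leads to a recursion over scales.

\begin{theorem}\label{thm:square}
For the squared loss, every $\cF\subseteq[-1,1]^{\cX}$ and every $n\ge3$,
\[
\Stab_n\le\frac{\Reg_n}{n}\le e^{C\sqrt{\log n\,\log\log n}}\Big(\Stab_n+\frac1n\Big).
\]
\end{theorem}

\begin{proof}
The first inequality is \eqref{eq:FP}. A constant map with $y=h(x)$ for some $h\in\cF$ shows that $\Stab_n\ge0$. Let $s=C_1\log(n)(\Stab_n+1/n)$ for a large constant $C_1$, so that $ns\ge1$. Since $\Reg_n\le64n$, we may assume that $s<1$ and that $n$ exceeds any fixed constant.

Let $0<\alpha\le\beta\le1$ with $\alpha\beta\ge s$. Put $D=\fat(\beta)$ if $\beta<1$ and $D=0$ if $\beta=1$, and suppose that $D\le n^3$. We claim that, for $\Lambda=C\log n$,
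\begin{equation}\label{eq:rec}
\fat(\alpha)\le\Lambda\big(ns\beta/\alpha+D\big).
\end{equation}
Let $q=s/(\alpha\beta)\le1$ and $H_0=D\log(2en/\beta)$. Let $K$ be the least integer with
\[
\sqrt{2^{K-1}/n}\ge2\exp(H_0+2qn\beta^2).
\]
We have $\beta\ge\alpha\ge s\ge1/n$ and $qn\beta^2=ns\beta/\alpha\in[1,n]$. So $7K$ is at most the right side of \eqref{eq:rec}, and $m=\lceil\log_2(2K)\rceil\le C\log n$. The constants here do not depend on $C_1$.

If \eqref{eq:rec} fails, Lemma~\ref{lem:pack} applies with this $K$. Fix a point $x_0$. By the pigeonhole principle, there are $y_0\in[-1,1]$ and $\cT'\subseteq\cT$ with $|\cT'|\ge2^{K-1}/n$ such that $|h_\tau(x_0)-y_0|\le1/n$ for all $\tau\in\cT'$. Let $\cD_\tau(f)$ return $(x_0,y_0)$ with probability $1-q$. With probability $q$, let it draw $x\sim Q_f$ and $y\in\{\pm4\}$ with
\[
\E[y\mid x]=h_\tau(x)+\beta\,\sign(h_\tau(x)-f(x)).
\]
On an active sample at $x$, the expected loss of $f$ exceeds that of $h_\tau$ by
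\[
(|f(x)-h_\tau(x)|+\beta)^2-\beta^2\ge2\beta|f(x)-h_\tau(x)|.
\]
On a passive sample the excess is at least $-1/n^2$. Apply Lemma~\ref{lem:test} with $B=4$, using case (ii) if $\beta<1$ and case (i) if $\beta=1$. By the choice of $K$, the right side of \eqref{eq:test} is at most $1/2$. So \eqref{eq:far} gives
\[
\Stab_n\ge\frac{q\alpha\beta}{168\,m}-\frac1{n^2}=\frac{s}{168\,m}-\frac1{n^2}.
\]
For large $C_1$ the right side exceeds $\Stab_n$. This contradiction proves \eqref{eq:rec}.

Now let $R=\exp(\sqrt{\log n\log\Lambda})$, $J=\lceil\log n/\log R\rceil$ and $A=3R\Lambda^{J+1}$. Then $A\le e^{C\sqrt{\log n\log\log n}}\le n^2$. For $\alpha\in[\sqrt s,1]$, use \eqref{eq:rec} with $\beta=\min\{1,R\alpha\}$. At most $J$ such steps lead to $\beta=1$, so induction on the number of steps gives
\[
\fat(\alpha)\le nsR(\Lambda+\dots+\Lambda^J)\le2R\Lambda^Jns.
\]
For $\alpha\in[s,\sqrt s)$, use \eqref{eq:rec} once more with $\beta=s/\alpha\in(\sqrt s,1]$. In each use, $D\le An\le n^3$ by the bounds already proved. We obtain
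\begin{equation}\label{eq:fatsq}
\fat(\alpha)\le Ans^2/\alpha^2\qquad\text{for all }\alpha\in[s,\sqrt s].
\end{equation}
Theorem~\ref{thm:known}(c) with $\delta=s$ and $\gamma=\sqrt s$ now gives $\Reg_n\le CAns\log^{3/2}n$.
\end{proof}

\paragraph{Comparison to prior work.}
The fast rates of \cite{FP26a} are stated for parametric models. Combining \eqref{eq:fatsq} at $\alpha=s$ and $\alpha=\sqrt s$ with Theorem~\ref{thm:known}(c) gives the optimal exponent for nonparametric ones. If $\fat(\alpha)=\alpha^{-p+o(1)}$ as $\alpha\to0$, then $\Stab_n=n^{-2/(2+p)+o(1)}$ for $0<p\le2$, and $\Stab_n=n^{-1/p+o(1)}$ for $p\ge2$.

\section{Extension to General Losses}

Finally, we drop all structure on the loss, including convexity. As in \cite{FP26a}, the benchmark is $\Theta_0=\Theta$. To avoid questions of measurability, we take $\cZ$ to be countable and the losses to be measurable in $\theta$.

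\begin{theorem}\label{thm:general}
Let $\ell$ take values in $[0,1]$, and suppose that $\Stab_n<\eps\le1$. Then for every $T$,
\[
\Reg_T\le3\eps T+n+\sqrt{\tfrac T2\big(n\log(T+1)+\log(3/\eps)\big)}.
\]
Consequently, $\Stab_n\to0$ if and only if $\Reg_T=o(T)$.
\end{theorem}

\begin{proof}
Constant maps show that $\Stab_n\ge0$, so $\eps>0$. Fix a learner with $n$ samples whose error is less than $\eps$ on every map. View its deployments and its final draw $\hat\theta$ as deterministic functions of the data and a random seed $\xi$.

We first show that a single model can stand in for a mixture: for every distribution $\nu$ on $\Theta$, some $\theta$ satisfies
\begin{equation}\label{eq:subst}
\ell(z;\theta)\le\E_{\theta'\sim\nu}\ell(z;\theta')+\eps\qquad\text{for all }z.
\end{equation}
Otherwise, let $\cD(\theta)$ be a point mass on the first $z$ that violates \eqref{eq:subst}. Averaging the learner's guarantee for this map over $\theta'\sim\nu$ gives a contradiction.

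Next we build experts that guess which examples to show the learner, following the idea of \cite{BPS09}. An expert is a seed $\xi$ together with a list $(t_1,\dots,t_n)\in\{1,\dots,T+1\}^n$. In round $t$, it finds the largest $i\ge0$ such that $t_1,\dots,t_i<t$, and feeds $z_{t_1},\dots,z_{t_i}$ to the learner. It plays the next model that the learner produces, which is $\theta_{i+1}$ if $i<n$ and $\hat\theta$ if $i=n$. As a prior over experts, draw $\xi$ from its own law and the list uniformly.

Fix a sequence $z_1,\dots,z_T$ and a comparator $\theta^\star$. Let $t(\theta)$ be the first $t\le T$ with $\ell(z_t;\theta)>\ell(z_t;\theta^\star)+2\eps$, or $T+1$ if there is none. Put $z_{T+1}=z_1$, and let $\cD(\theta)$ be the point mass on $z_{t(\theta)}$. This is a fixed distribution map. Let $p$ be the probability that the learner, run on this map, ends with $t(\hat\theta)=T+1$. Its guarantee gives $2\eps(1-p)-p\le\eps$, so $p\ge\eps/3$.

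For each seed on which this happens, take the list $t_i=t(\theta_i)$ from that run. In round $t$, the resulting expert plays either $\hat\theta$ or a model $\theta_{i+1}$ with $t\le t(\theta_{i+1})$. So it loses at most $2\eps$ more than $\theta^\star$ in every round outside $\{t_1,\dots,t_n\}$. Experts whose regret to $\theta^\star$ is at most $2\eps T+n$ therefore have prior mass at least $\lambda=(\eps/3)(T+1)^{-n}$.

Exponential weights \cite{CL06} then yields mixtures $\nu_t$, determined by $z_1,\dots,z_{t-1}$, whose regret to $\theta^\star$ is at most $2\eps T+n+\sqrt{(T/2)\log(1/\lambda)}$. Replacing each $\nu_t$ by a model as in \eqref{eq:subst} gives a deterministic algorithm and adds at most $\eps T$. The last claim follows from this bound and \eqref{eq:FP}.
\end{proof}

\paragraph{Comparison to prior work.}
The hypothesis of the main theorem of \cite{FP26a} is that a deterministic no-regret algorithm exists. Theorem~\ref{thm:general} shows that this hypothesis is necessary. Any method that reaches error $\eps$ from $n$ samples yields such an algorithm with average regret $O(\eps)$ after $\widetilde O(n/\eps^2)$ rounds.

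\section{Discussion and Future Work}

Without assumptions on the population, finding a stable mixture is statistically the same problem as learning against an adversary. Substantially better guarantees must come from restricting how people respond. Theorem~\ref{thm:weak} shows how much one natural restriction gains. It would be valuable to have a similar formula for populations of best-responding agents.

Three questions about the equivalence remain open. First, we do not know whether the logarithmic factors are needed, or whether the $n^{o(1)}$ factor for the squared loss can be made polylogarithmic. Second, for general bounded losses we prove only a polynomial relation, and it would be good to know which losses admit a tight one. Third, our results concern samples and not running time. The reduction in Theorem~\ref{thm:general} uses exponentially many experts, so stability may still be computationally easier than regret minimization.

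\end{document}
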